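\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{asump}{Assumption}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Top}{\mathtt{Top1}}

\title{A Short Proof of Convergence for Principal Component Analysis\\ with Parallel Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In parallel deflation, each worker computes one eigenvector from a matrix that it deflates with the current estimates of its predecessors. The main theorem of Liao, Su and Kyrillidis (2025) states that every worker converges at a nearly-linear rate from an explicit starting round. We give a short proof, made of one perturbation lemma and one scalar recursion, which also removes the linear prefactor from the error bound. For local solvers that aim at the largest eigenvalue, we obtain the published rates, starting rounds and constants for every spectrum with positive gaps. For solvers that aim at the eigenvalue of largest absolute value, as in the original assumption, we obtain them whenever $\lambda_k\ge e^{-2(k-1)}\lambda_1$, and for every such spectrum after correcting one ratio in the starting rounds. A $4\times4$ example shows that a correction is necessary: for these solvers, the unrestricted statement as printed is false.
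\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) on large datasets is often spread over many machines. The model-parallel way to do so assigns each principal component to its own worker. The components depend on one another, however: worker $k$ knows which problem to solve only when the first $k-1$ components are known.

The parallel deflation algorithm of Liao, Su and Kyrillidis \cite{lsk} lets worker $k$ start early and rebuild its problem in every round. Each worker thus follows a moving target. The convergence proof in \cite{lsk} tracks three coupled errors per worker and unrolls them into a convolution. It then dominates the result by two surrogate sequences with two interleaved families of starting rounds, and inverts $x\mapsto(x+1)m^x$ by the Lambert-W function.

\medskip\noindent\textbf{Our approach and contributions.}
We track only the distance from each iterate to the true eigenvector.
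\begin{itemize}[leftmargin=*]
\item We prove a perturbation bound for inexact deflation that has no smallness hypothesis (Lemma~\ref{lem:pert}). It gives a one-step error recursion that is valid in every round in which the worker is active.
\item We deduce linear convergence by a single induction (Theorem~\ref{thm:linear}). No surrogate sequences or auxiliary starting rounds are needed.
\item We check that the starting rounds of \cite{lsk} are late enough for this induction. This gives \cite[Theorem 2]{lsk} with a stronger conclusion (Theorem~\ref{thm:main}).
\item For one type of solver and very steep spectra, Theorem~\ref{thm:main} needs later starting rounds than the printed ones. We show that the printed statement can fail in that regime (Proposition~\ref{prop:counter}).
\end{itemize}

\subsection{Related Works}

\noindent\textbf{Sequential deflation.}
Deflation goes back to Hotelling \cite{hotelling}. Lin, Lu and Bai \cite{llb} study its backward stability, and Liao, Kim, Barnum and Kyrillidis \cite{lkbk} bound the propagation of solver errors from one component to the next.

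\medskip\noindent\textbf{Model-parallel approaches.}
EigenGame \cite{eigengame} treats the eigenvectors as players in a game. Rabbani et al.\ \cite{rabbani} estimate a second eigenvector while the first is still being refined, and analyze the deflation error through the noisy power method of Hardt and Price \cite{hp}. The closest work is \cite{lsk}. From it we take the algorithm, the contraction assumption, and the plan of combining contraction with eigenvector perturbation by induction over the workers. Su, Liao and Kyrillidis \cite{adapad} carry that analysis over to low-rank regression. They keep the three errors, the Lambert-W starting rounds and the linear prefactor.

\medskip\noindent\textbf{Classical tools.}
The test vector in Lemma~\ref{lem:pert} comes from the textbook proof of eigenvalue interlacing \cite[Chapter 4]{hj}. The residual estimate there is the one-vector case of the Davis--Kahan theorem \cite{dk}. Our recursion is the usual estimate for a perturbed contraction \cite[Chapter 12]{or}. We prove each of these steps where it is used.

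\section{Problem statement and background}\label{sec:background}

Let $\Sigma\in\R^{d\times d}$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1,\dots,u_d$. Put $\lambda_{d+1}=0$ and $g_k=\lambda_k-\lambda_{k+1}$. The task is to recover $u_1,\dots,u_K$. We assume $g_1,\dots,g_K>0$, which \cite{lsk} also needs for the eigenvectors and starting rounds to be defined. We write $\norm{\cdot}$ for the Euclidean and operator norms.

\medskip\noindent\textbf{The leading eigenvector.}
An inexactly deflated matrix can be indefinite, so ``leading'' has two meanings.

\begin{defin}[Target of a solver]
The target of a solver of \emph{type A}, on a symmetric matrix, is a unit eigenvector for the algebraically largest eigenvalue. The target of a solver of \emph{type M} is a unit eigenvector for an eigenvalue of largest modulus.
\end{defin}

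Hebb's rule with a small step size aims at the first target, and power iteration at the second. Both meanings occur in \cite{lsk}: its variational and game formulations correspond to type A, while its Assumption~1 is worded for type M. Our proof covers both.

\medskip\noindent\textbf{Two standard facts.}
First, for unit vectors $a,b$ let
\[
\sin(a,b)=\sqrt{1-(a^\top b)^2}=\tfrac1{\sqrt2}\norm{aa^\top-bb^\top}_F .
\]
The second expression shows that $\sin(\cdot,\cdot)$ obeys the triangle inequality. Also $\sin(a,b)\le\norm{a-b}$, and $\norm{a-b}\le\sqrt2\sin(a,b)$ if $a^\top b\ge0$.

Second, we use Weyl's inequality \cite[Section 4.3]{hj}. If $A,B$ are symmetric and $A\preceq B+\eta I$, then the $i$th largest eigenvalue of $A$ exceeds that of $B$ by at most $\eta$.

\section{The Parallel Deflation Algorithm}

We recall the algorithm of \cite{lsk}. Worker $k$ holds a unit vector $v_{k,\ell}$ after round $\ell$. For $0\le\ell<k$ this is its initial vector, which may be arbitrary. In each round $\ell\ge k$ it computes
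\begin{equation}\label{eq:alg}
\Sigma_{k,\ell}=\Sigma-\sum_{j<k}\left(v_{j,\ell-1}^\top\Sigma v_{j,\ell-1}\right)v_{j,\ell-1}v_{j,\ell-1}^\top;
\qquad v_{k,\ell}=\Top\left(\Sigma_{k,\ell},v_{k,\ell-1}\right).
\end{equation}
Here $\Top$ is a local solver that starts from its second argument and returns a unit vector.

\section{Convergence Guarantee for the Parallel Deflation Algorithm}\label{sec:conv}

Let $x_{k,\ell}$ be the target of the solver on $\Sigma_{k,\ell}$, with its sign chosen so that $x_{k,\ell}^\top u_k\ge0$. This sign convention is implicit in \cite{lsk}. Our proofs are unchanged if one instead measures the distances in the assumption and the theorems by $\min_\pm\norm{a\pm b}$. We need Assumption~1 of \cite{lsk} only along the run of the algorithm.

\begin{asump}\label{as:contr}
There are $\F_1,\dots,\F_K\in(0,1)$ such that
\[
\norm{v_{k,\ell}-x_{k,\ell}}\le\F_k\norm{v_{k,\ell-1}-x_{k,\ell}};\qquad\forall k\in[K],\ \ell\ge k.
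\]
\end{asump}

For $j<k$, the sensitivity of worker $k$ to the error of worker $j$ will be measured by
\[
\kappa_{j,k}=\frac{\lambda_j}{g_k}\quad\text{(type A)};\qquad
\kappa_{j,k}=\max\left\{\frac{\lambda_j}{g_k},\sqrt{\frac{\lambda_1}{\lambda_k}}\right\}\quad\text{(type M)}.
\]
Note that $\kappa_{j,k}\ge1$. For a rate $m_k\in(0,1)$ we write $L_k=\log(1/m_k)$.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:contr} hold, and let $m_1<\dots<m_K<1$ satisfy $m_k\ge\F_k$. Let $s_1=1,s_2,\dots,s_K$ be integers with
\begin{equation}\label{eq:simple}
\kappa_{j,k+1}\,m_j^{\,s_{k+1}-s_j}\le\frac{m_{k+1}-m_k}{11k};\qquad\forall\,1\le j\le k<K.
\end{equation}
Then, for all $k\in[K]$,
\begin{equation}\label{eq:linear}
\norm{v_{k,\ell}-u_k}\le6\,m_k^{\ell-s_k+1};\qquad\forall\ell\ge s_k-1.
\end{equation}
\end{theorem}

We now turn to the parameters of \cite{lsk}. The rates there are\footnote{At $k=1$ the printed recursion gives $m_1=1$, for which the starting rounds are undefined. The intended value $m_1=\F_1$ is the one used in \cite[Lemma 3]{lsk} and in \cite{adapad}.}
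\begin{equation}\label{eq:rates}
m_1=\F_1;\qquad m_k=\max\left\{\F_k,\ \frac1k+\frac{k-1}{k}m_{k-1}\right\}\quad(k\ge2).
\end{equation}
For $0<a<e^{-1}$, let $\hat W(a)=-W_{-1}(-a)$ be the solution $z>1$ of $ze^{-z}=a$. For $a\ge e^{-1}$, let $\hat W(a)=1$. The starting rounds are integers with $s_1=1$ and, for all $1\le j\le k<K$,
\begin{equation}\label{eq:lambert}
s_{k+1}\ge\max\left\{\frac{\hat W(m_kL_k)}{L_k},\frac{km_k+1}{1-m_k}\right\}
+\frac1{L_j}\hat W\left(\frac{L_k^2}{12k\,w_{j,k+1}}\right)+s_j ,
\end{equation}
where the \emph{printed weights} are $w_{j,k+1}=\lambda_j/g_{k+1}$. Theorem~2 of \cite{lsk} asserts that, for all $k\in[K]$,
\begin{equation}\label{eq:original}
\norm{v_{k,\ell}-u_k}\le6(\ell-s_k+2)\,m_k^{\ell-s_k+1};\qquad\forall\ell\ge s_k-1.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:contr} hold, and let the rates and starting rounds satisfy \eqref{eq:rates} and \eqref{eq:lambert}. Then \eqref{eq:linear}, and hence \eqref{eq:original}, holds in each of the following cases:
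\begin{enumerate}[label=(\roman*)]
\item the solver is of type A, and the weights are the printed ones;
\item the solver is of type M, the weights are the printed ones, and $\lambda_k\ge e^{-2(k-1)}\lambda_1$ for all $k<K$;
\item the solver is of type M, and $w_{j,k+1}=\max\{\lambda_j/g_{k+1},\sqrt{\lambda_1/\lambda_{k+1}}\}$.
\end{enumerate}
\end{theorem}

Thus each worker converges linearly from its starting round. The one case left out is type M with the printed weights and an unrestricted spectrum. Section~\ref{sec:counter} shows that \eqref{eq:original} is false in that generality.

\medskip\noindent\textbf{Remark 1.}
The condition in (ii) allows the eigenvalues to fall by a factor $e^2\approx7.4$ at every index. It always holds for $K\le2$. It holds for every $K$ on the spectra $k^{-1/2}$ and $1.1^{-k}$ used in the experiments of \cite{lsk}.

\medskip\noindent\textbf{Remark 2.}
The rates \eqref{eq:rates} satisfy $m_k\ge1-1/k$, however good the solver is. Theorem~\ref{thm:linear} has no such limitation. Applying it to the first $k$ workers, with $m_1<\dots<m_k$ all slightly above $\max_{j\le k}\F_j$, gives
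$\limsup_{\ell\to\infty}\norm{v_{k,\ell}-u_k}^{1/\ell}\le\max_{j\le k}\F_j$.

\medskip\noindent\textbf{Sketch of Proof.}
The distance from the target $x_{k,\ell}$ to $u_k$ is at most a weighted sum of the errors of the earlier workers. So in each round, the error of worker $k+1$ is multiplied by $m_{k+1}$ and receives an input that decays at the faster rate $m_k$. Under \eqref{eq:simple}, the error plus $4m_k^t$ contracts by $m_{k+1}$ in every round, where $t=\ell-s_{k+1}+1$. This quantity starts at no more than $2+4=6$. Appendix~\ref{app:conv} gives the complete proofs.

\section{A Counterexample for Steep Spectra}\label{sec:counter}

Suppose that $v_j$ has an error of size $\sigma$ in the direction $u_1$. Its Rayleigh quotient is then too large by $(\lambda_1-\lambda_j)\sigma^2$, and deflation creates a negative eigenvalue. A solver of type M is drawn to this eigenvalue once its modulus exceeds the largest positive one. This is the origin of the term $\sqrt{\lambda_1/\lambda_k}$ in $\kappa_{j,k}$.

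\begin{proposition}\label{prop:counter}
Let $K=3$ and $\Sigma=\operatorname{diag}(1,2\varepsilon,\varepsilon,0)$, with $\varepsilon=4^{-n-1}$ and $n$ a sufficiently large integer. There are a solver of type M that contracts toward its target by the factor $1/2$ on every input, an initialization, and starting rounds satisfying \eqref{eq:lambert} with the printed weights, for which \eqref{eq:original} fails.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The corresponding gap in \cite{lsk} is in the proof of its Lemma~2, where $\lambda_1\norm{v_j-u_j}^2$ is bounded by $\lambda_j\norm{v_j-u_j}$. That step needs $\norm{v_j-u_j}\le\lambda_j/\lambda_1$, which the hypothesis of the lemma does not imply.

\section{Conclusion}

The convergence of parallel deflation follows from one perturbation bound and one scalar recursion. The argument gives a linear rate, and it shows where the published starting rounds must be corrected. As in \cite{lsk}, contraction of the local solver is a hypothesis. We have not verified it for particular solvers, and we have not treated the mini-batch variant of the algorithm.

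\begin{thebibliography}{99}
\bibitem{lsk} F. Liao, W. Su and A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. \emph{Conference on Parsimony and Learning}, PMLR 280:392--416, 2025. arXiv:2502.17615. Statements are cited from the arXiv version.
\bibitem{hotelling} H. Hotelling. Analysis of a complex of statistical variables into principal components. \emph{Journal of Educational Psychology}, 24:417--441, 1933.
\bibitem{llb} C.-P. Lin, D. Lu and Z. Bai. Backward stability of explicit external deflation for the symmetric eigenvalue problem. arXiv:2105.01298, 2021.
\bibitem{lkbk} F. Liao, J. L. Kim, C. Barnum and A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. \emph{ICML}, PMLR 235:29720--29747, 2024.
\bibitem{eigengame} I. Gemp, B. McWilliams, C. Vernade and T. Graepel. EigenGame: PCA as a Nash equilibrium. \emph{ICLR}, 2021.
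\bibitem{rabbani} T. Rabbani, A. Jain, A. Rajkumar and F. Huang. Practical and fast momentum-based power methods. arXiv:2108.09264, 2021.
\bibitem{hp} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem{adapad} B. Su, F. Liao and A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.
\bibitem{hj} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}, 2nd edition. Cambridge University Press, 2013.
\bibitem{dk} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.
\bibitem{or} J. M. Ortega and W. C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:conv}}\label{app:conv}

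We use one lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:pert}
Let $2\le k\le K$, let $v_1,\dots,v_{k-1}$ be any unit vectors, and let $A=\Sigma-\sum_{j<k}(v_j^\top\Sigma v_j)v_jv_j^\top$. If $x$ is a target of the solver on $A$ with $x^\top u_k\ge0$, then
\[
\norm{x-u_k}\le\frac72\sum_{j<k}\kappa_{j,k}\norm{v_j-u_j}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $G_{k,\ell}=\norm{v_{k,\ell}-u_k}\le2$. For $\ell\ge k$, Assumption~\ref{as:contr}, the triangle inequality and Lemma~\ref{lem:pert} give
\begin{equation}\label{eq:rec}
\begin{aligned}
G_{k,\ell}&\le\F_k\norm{v_{k,\ell-1}-x_{k,\ell}}+\norm{x_{k,\ell}-u_k}\\
&\le m_kG_{k,\ell-1}+2\norm{x_{k,\ell}-u_k}
\le m_kG_{k,\ell-1}+7\sum_{j<k}\kappa_{j,k}G_{j,\ell-1}.
\end{aligned}
\end{equation}
For $k=1$ the last step holds because $x_{1,\ell}=u_1$. Hence $G_{1,\ell}\le2m_1^\ell$, which gives \eqref{eq:linear} for the first worker.

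Suppose that \eqref{eq:linear} holds for workers $1,\dots,k$. Since $\kappa_{j,k+1}\ge1$, condition \eqref{eq:simple} forces $s_1<s_2<\cdots$. In particular $s_{k+1}\ge k+1$, so \eqref{eq:rec} applies to worker $k+1$ from round $s_{k+1}$ on. Put $a_t=G_{k+1,\,s_{k+1}-1+t}$. For $t\ge1$, we use \eqref{eq:rec} and the inductive hypothesis, and then \eqref{eq:simple} with $m_j\le m_k$ and $42/11<4$:
\[
a_t\le m_{k+1}a_{t-1}+42\sum_{j\le k}\kappa_{j,k+1}\,m_j^{\,s_{k+1}-s_j}\,m_j^{t-1}
\le m_{k+1}a_{t-1}+4(m_{k+1}-m_k)\,m_k^{t-1}.
\]
Equivalently,
\[
a_t+4m_k^t\le m_{k+1}\left(a_{t-1}+4m_k^{t-1}\right).
\]
Therefore $a_t\le(a_0+4)m_{k+1}^t\le6m_{k+1}^t$ for all $t\ge0$. This is \eqref{eq:linear} for worker $k+1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to verify the hypotheses of Theorem~\ref{thm:linear}. By \eqref{eq:rates} we have $\F_k\le m_k<1$ and $(k+1)(1-m_{k+1})\le k(1-m_k)$. Hence
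\begin{equation}\label{eq:mfacts}
m_{k+1}-m_k\ge\frac{1-m_k}{k+1}>0;\qquad k(1-m_k)\le1 .
\end{equation}
Fix $j\le k<K$ and put $q=L_k/(1-m_k)\ge1$. Then
\[
w_{j,k+1}\,m_j^{\,s_{k+1}-s_j}
\le\frac{L_k^2}{12k}\,e^{-q(km_k+1)}
\le\frac{1-m_k}{12k^2}\,q^2e^{-qk}
\le e^{1-k}\,\frac{1-m_k}{3e^2k^2}
\le e^{1-k}\,\frac{m_{k+1}-m_k}{11k}.
\]
The first inequality is \eqref{eq:lambert}, keeping the second entry of the maximum and using $m_j\le m_k$ and $e^{-\hat W(a)}\le a$. The latter is immediate from the definition of $\hat W$. The second inequality uses $k(1-m_k)\le1$ in both factors. The third uses $q^2e^{-q}\le4e^{-2}$ and $q\ge1$. The fourth uses $3e^2k^2\ge22k^2\ge11k(k+1)$ and \eqref{eq:mfacts}.

So \eqref{eq:simple} holds as soon as $\kappa_{j,k+1}\le e^{k-1}w_{j,k+1}$. In cases (i) and (iii) we have $\kappa_{j,k+1}=w_{j,k+1}$. In case (ii), the bound $g_{k+1}\le\lambda_{k+1}\le\sqrt{\lambda_k\lambda_{k+1}}$ gives
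\[
\sqrt{\frac{\lambda_1}{\lambda_{k+1}}}\le\sqrt{\frac{\lambda_1}{\lambda_k}}\cdot\frac{\lambda_k}{g_{k+1}}\le e^{k-1}\frac{\lambda_j}{g_{k+1}},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:pert}}\label{app:lemma}

Put $c_j=u_j^\top v_j$, $\sigma_j=\sin(u_j,v_j)$ and $\delta=\sum_{j<k}\kappa_{j,k}\sigma_j$, so that $\sum_{j<k}\lambda_j\sigma_j\le g_k\delta$. By Section~\ref{sec:background} and $\sqrt2(1+\sqrt2)<7/2$, it is enough to show
\[
\sin(x,u_k)\le(1+\sqrt2)\,\delta .
\]
This is trivial for $\delta\ge1/2$, so assume $\delta<1/2$.

\medskip\noindent\textbf{The spectrum of $A$.}
We have $v_j^\top\Sigma v_j=\lambda_jc_j^2+r_j$ with $0\le r_j\le\lambda_1\sigma_j^2$. Hence
\[
A=\sum_{i\ge k}\lambda_iu_iu_i^\top+E-P;\qquad
E=\sum_{j<k}\lambda_j\left(u_ju_j^\top-c_j^2v_jv_j^\top\right);\qquad
P=\sum_{j<k}r_jv_jv_j^\top\succeq0 .
\]
Since $\|u_ju_j^\top-c_j^2v_jv_j^\top\|_F^2=1-c_j^4\le2\sigma_j^2$, we get $\norm{E}\le\sqrt2g_k\delta$. By Weyl's inequality, the second largest eigenvalue of $A$ is at most
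\begin{equation}\label{eq:second}
\lambda_{k+1}+\sqrt2g_k\delta=\lambda_k-(1-\sqrt2\delta)g_k<\lambda_k .
\end{equation}

\noindent\textbf{A test vector.}
By counting dimensions, there is a unit vector $y\in\operatorname{span}(u_1,\dots,u_k)$ orthogonal to $v_1,\dots,v_{k-1}$. It satisfies
\begin{equation}\label{eq:test}
Ay=\Sigma y;\qquad |u_j^\top y|=|(u_j-c_jv_j)^\top y|\le\sigma_j\quad(j<k).
\end{equation}
In particular, $\lambda_{\max}(A)\ge y^\top\Sigma y\ge\lambda_k$. For type M we also have $\norm{P}\le\lambda_1\sum_{j<k}\sigma_j^2\le\lambda_k\delta^2$, and so
\[
\lambda_{\min}(A)\ge-\norm{E}-\norm{P}\ge-(\sqrt2\delta+\delta^2)\lambda_k>-\lambda_k .
\]
For either type, then, $x$ is an eigenvector for the largest eigenvalue of $A$.

\medskip\noindent\textbf{Both $x$ and $u_k$ are close to $y$.}
Expand $y$ in an orthonormal eigenbasis of $A$ that contains $x$. By \eqref{eq:second} and \eqref{eq:test},
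\[
(1-\sqrt2\delta)\,g_k\sin(x,y)\le\norm{(A-\lambda_kI)y}=\norm{(\Sigma-\lambda_kI)y}\le\sum_{j<k}(\lambda_j-\lambda_k)\sigma_j .
\]
By \eqref{eq:test} and $g_k\le\lambda_k$, we also have $g_k\sin(y,u_k)\le\lambda_k\sum_{j<k}\sigma_j$. Adding the two bounds and using $\sin(x,y)\le1$ gives
\[
g_k\sin(x,u_k)\le g_k\sin(x,y)+g_k\sin(y,u_k)\le\sqrt2g_k\delta+\sum_{j<k}\lambda_j\sigma_j\le(1+\sqrt2)g_k\delta .
\]
This proves the lemma. \qed

\section{Missing Proof from Section~\ref{sec:counter}}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\Pi=\operatorname{span}(u_1,u_2)$. On input $(\Sigma,z)$, let the solver return a unit vector of $\Pi$ at distance $\frac12\min\{1,\norm{z-u_1}\}$ from $u_1$. On every other matrix, let it return its type M target exactly. This solver contracts by the factor $1/2$ on every input. With $\F_k=1/2$, the rates \eqref{eq:rates} are $(m_1,m_2,m_3)=(\frac12,\frac34,\frac56)$.

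Take any initialization with $\norm{v_{1,0}-u_1}\ge1$. A uniformly random one has this property with probability more than $1/2$. Then $v_{1,\ell}\in\Pi$ and $\norm{v_{1,\ell}-u_1}=2^{-\ell}$ for all $\ell\ge1$. All asymptotics below are for $n\to\infty$.

\medskip\noindent\textbf{The claimed bound.}
We have $g_2=g_3=\varepsilon$, so the printed weights are $w_{1,2}=w_{1,3}=1/\varepsilon$ and $w_{2,3}=2$. Since $\hat W(a)\sim\log(1/a)$ as $a\to0$, the constraints \eqref{eq:lambert} with $j=1$ read $s_2,s_3\ge2n+o(n)$. The remaining constraint reads $s_3\ge s_2+O(1)$. The smallest admissible choice therefore has $s_3=2n+o(n)$, and \eqref{eq:original} would give
\begin{equation}\label{eq:claimed}
\norm{v_{3,3n+2}-u_3}\le O(n)\,(5/6)^{n+o(n)}\longrightarrow0 .
\end{equation}

\noindent\textbf{Worker 2 in round $3n+1$.}
Write $v_{1,3n}=\cos\theta\,u_1+\sin\theta\,u_2$ with $\theta^2\sim4^{-3n}=64\varepsilon^3$. The matrix $\Sigma_{2,3n+1}$ has eigenvalues $\varepsilon$ and $0$ on $\Pi^\perp$. On $\Pi$ it acts as
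\[
\begin{pmatrix}O(\theta^2)&-\theta+O(|\theta|^3)\\-\theta+O(|\theta|^3)&2\varepsilon+O(\theta^2)\end{pmatrix}.
\]
Since $\theta=o(\varepsilon)$, its dominant eigenvalue is $(2+o(1))\varepsilon$, and $v_{2,3n+1}=\pm(\sin\phi\,u_1+\cos\phi\,u_2)$ with $\phi\to0$. The first row of the eigenvalue equation gives
\[
\sin^2\phi\sim\frac{\theta^2}{4\varepsilon^2}\sim16\varepsilon .
\]

\noindent\textbf{Worker 3 in round $3n+2$.}
The two deflation vectors $v_{1,3n+1}$ and $v_{2,3n+1}$ lie in $\Pi$. Their Rayleigh quotients are $1-O(\theta^2)$ and $2\varepsilon+(1-2\varepsilon)\sin^2\phi$. So the restriction of $\Sigma_{3,3n+2}$ to $\Pi$ has trace
\[
O(\theta^2)-(1-2\varepsilon)\sin^2\phi\sim-16\varepsilon ,
\]
and for large $n$ it has an eigenvalue below $-\varepsilon$. The eigenvalues on $\Pi^\perp$ are still $\varepsilon$ and $0$. Hence the target lies in $\Pi$, and $\norm{v_{3,3n+2}\pm u_3}=\sqrt2$. This contradicts \eqref{eq:claimed}. The same argument applies if the constants $6$ and $12$ are replaced by any other positive constants.
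\end{proof}

\end{document}
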